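\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}

\begin{document}
\title{Exact bandwidth limits of alias-free sampling under an inter-sample spacing constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When successive samples of a stationary process must be at least $d$ apart, uniform sampling identifies its spectrum up to the Nyquist frequency $\pi/d$. It has been known that renewal sampling can be alias-free, in the sense of Shapiro and Silverman, up to $1.1\pi/d$. The exact limit is determined in this paper. A renewal scheme obeying the constraint can be alias-free for the band $[-W,W]$ if and only if $W<2\pi/d$. The proof rests on a necessary and sufficient condition for alias-free renewal sampling, which corrects an earlier one. The limit turns out to be due to the independence of the spacings. A scheme with stationary and mixing spacings is constructed that obeys the same constraint and is alias-free for all bandlimited spectra at once, without any use of the sampling times. For every scheme, recovery from the covariance sequence beyond $\pi/d$ is at best logarithmically stable. This order is attained on every band below $2\pi/d$, by a method that also gives a consistent plug-in estimator.
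\end{abstract}

\section{Introduction}\label{S1}

A device that samples a continuous time process needs some time $d>0$ to recover between readings. If it samples uniformly, the spectrum of a stationary process can be identified only when it is confined to the band $[-\pi/d,\pi/d]$. Random sampling is the classical remedy for aliasing, and it is natural to ask how much bandwidth it can add under the same restriction.

Shapiro and Silverman \cite{SS} and Beutler \cite{Beutler} called a sampling scheme alias-free if the covariance sequence of the sampled values determines the spectrum. This notion is relevant when the values are stored in order but their times are not. For renewal sampling, Shapiro and Silverman showed that it suffices for the characteristic function of the spacing to be one-to-one on the real line. They also showed that aliasing occurs if this function is not one-to-one in the upper half-plane, but that result places no restriction on the bandwidth of the aliases. Masry \cite{Masry} observed that no provably consistent estimator had come out of this approach, and introduced a second notion, in which the sampling times are used.

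The minimum spacing was brought into this theory by Srivastava and Sengupta \cite{Source}. They showed that it rules out alias-free sampling of the class of all spectra, and asked how the largest alias-free bandwidth of point process sampling compares with that of uniform sampling. Under Masry's notion they found that every finite band is possible, and they later constructed an estimator for this case \cite{Sinica}. Under the notion of Shapiro and Silverman, they exhibited a renewal scheme that is alias-free up to $1.1\pi/d$. To our knowledge, no better scheme and no upper bound have been given since.

We answer this question completely. For renewal sampling the limit is exactly twice the Nyquist frequency. For general stationary sampling there is no limit, and a single scheme serves all bands. The Nyquist frequency itself remains the point beyond which no scheme permits recovery with a power-law error bound.

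Section~\ref{S2} contains the set-up. In Section~\ref{S3}, we characterize alias-free renewal sampling, establish the limit $2\pi/d$, and show how dependence between the spacings removes it. Stability and estimation are treated in Section~\ref{S4}, and some concluding remarks are made in Section~\ref{S5}. All proofs are given in the appendix.

\section{Alias-free Sampling of Bandlimited Spectra}\label{S2}

Let $X$ be a real, zero mean, mean square continuous and wide sense stationary process, with covariance function
$$C(u)=\int e^{i\lambda u}\,d\Phi(\lambda).$$
The spectrum $\Phi$ is a finite, even and nonnegative measure. Its density, when there is one, is written as $\phi$. We denote by $\mathbb S_W$ the class of all spectra supported on $[-W,W]$. The sampling times $\tau=\{t_n,\ n\in\mathbb Z\}$ are subject to the following assumptions.

\bigskip
Assumption {\bf A1.} The processes $\tau$ and $X$ are independent.

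Assumption {\bf A2.} For each $n$, the law of $t_{m+n}-t_m$ is the same for all $m$.

Assumption {\bf A3.} For a fixed $d>0$, we have $t_{n+1}-t_n\ge d$ for all $n$.

\bigskip
Put $S_n=t_n-t_0$. The sampled values have the covariance sequence $R=\{r(n)\}$, where
$$r(n)=E[X(t_{m+n})X(t_m)]=\int E[e^{i\lambda S_n}]\,d\Phi(\lambda).$$

\head{Definition} \cite{SS,Beutler}. The scheme $\tau$ is alias-free for a class of spectra if distinct members of the class give distinct sequences $R$.

\bigskip
By the Jordan decomposition, $\tau$ is alias-free for $\mathbb S_W$ if and only if $\sigma=0$ is the only real and even signed measure on $[-W,W]$ for which
\begin{equation}\label{null}
\int E[e^{i\lambda S_n}]\,d\sigma(\lambda)=0,\qquad n=0,1,2,\ldots
\end{equation}
A renewal scheme is one whose spacings are independent and have a common law $F$. In that case $E[e^{i\lambda S_n}]=f(\lambda)^n$, where $f(\lambda)=\int e^{i\lambda t}dF(t)$.

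\section{Bandwidth Limits under the Constraint}\label{S3}

\subsection{A criterion for renewal sampling}

Let $\Gamma=f([-W,W])$, and let $\Omega$ be the unbounded component of $\mathbb C\setminus\Gamma$.

\head{Theorem 1.} A renewal scheme satisfying {\bf A1} is alias-free for $\mathbb S_W$ if and only if both of the following conditions hold.
\begin{enumerate}
\item[(a)] If $\lambda,\mu\in[-W,W]$ and $f(\lambda)=f(\mu)$, then $|\lambda|=|\mu|$.
\item[(b)] Every point of $\Gamma$ lies on the boundary of $\Omega$.
\end{enumerate}

\bigskip
Thus the curve may form loops, as long as no part of it is hidden from the outside. Theorem~3 of \cite{Source} states instead that the scheme is alias-free if and only if $\Gamma$ does not divide the plane. That statement needs correction. Uniform sampling with spacing $d$ is alias-free for $\mathbb S_{\pi/d}$, although $\Gamma$ is then the unit circle. The proof in \cite{Source} passes from real measures to complex linear functionals, and hence requires polynomials to be dense on $\Gamma$, whereas only their real parts need to be dense. The idea of treating aliasing as an approximation problem on $\Gamma$ is taken from \cite{SS,Source}.

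\subsection{The limit of renewal sampling}

\head{Theorem 2.}
\begin{enumerate}
\item[(i)] If $W\ge2\pi/d$, no renewal scheme satisfying {\bf A1} and {\bf A3} is alias-free for $\mathbb S_W$.
\item[(ii)] If $W<2\pi/d$, choose $h>d$ such that $W<2\pi/h$. For all $\rho<1$ sufficiently close to $1$, the renewal scheme with
\begin{equation}\label{nb}
f(\lambda)=e^{i\lambda d}\left(\frac{1-\rho}{1-\rho e^{ih\lambda}}\right)^{2d/h}
\end{equation}
satisfies {\bf A3} and is alias-free for $\mathbb S_W$.
\end{enumerate}

\bigskip
The spacing in (\ref{nb}) is $d$ plus $h$ times a negative binomial variable. In part~(i), nothing is assumed about $F$ except that it is supported on $[d,\infty)$.

The constant $2\pi/d$ can be anticipated from the case where $\Gamma$ is a simple arc. Then $\im f$ has no zero in $(0,W]$, and the inequality $\int_0^{2\pi/d}(1-\cos\lambda d)\sin(\lambda t)\,d\lambda\le0$ for $t\ge d$ suggests where a zero must occur. Extremal problems of this kind were studied by Logan \cite{Logan}. However, Theorem~1 allows the curve to cross the real axis, so a sign argument cannot prove part~(i). We count the zeros of $f(z)-f(z-V)$ in a half-strip, for $V$ close to $W$, and show that an alias-free scheme would make the count negative. The rotation of the chords of $\Gamma$ is controlled by a deformation of the type used by Hopf \cite{Hopf}.

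The next result shows that the limit is not an artifact of spectral lines.

\head{Theorem 3.} Let a renewal scheme satisfy {\bf A1} and {\bf A3}, and suppose that $\int e^{ct}dF(t)<\infty$ for some $c>0$. If $W\ge2\pi/d$, there are two different spectral {\it densities} supported on $[-W,W]$ that give the same sequence $R$.

\bigskip
Once loops are allowed, the limit can also be approached by very simple schemes.

\head{Theorem 4.} Let $h>d$ and $0<p<d/(h+2d)$. The renewal scheme whose spacing is $d$ with probability $1-p$, and $d+h$ with probability $p$, is alias-free for $\mathbb S_{2\pi/h}$.

\bigskip
Hence an arbitrarily rare pause, slightly longer than $d$, nearly doubles the alias-free band of the fastest uniform sampler. The example in \cite{Source} has $p=0.32$ and $h=1.1d$. It is therefore alias-free up to $1.81\pi/d$, and not only up to $1.1\pi/d$.

\subsection{Dependent spacings}

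One may suspect that the bound $2\pi/d$ extends to all stationary schemes, since $R$ contains at most one number for every $d$ units of lag. This is not so.

\head{Theorem 5.} Let $\delta,\theta>0$, and let $\{b_i\}$ be a renewal process whose spacing is $d+\delta$ plus an exponential variable with mean $\theta$. There are random signs $w_i=\pm1$ such that the scheme
$$t_i=b_i+\delta w_i/2$$
satisfies {\bf A1}--{\bf A3}, has a strictly stationary and mixing sequence of spacings, and is alias-free for $\bigcup_{W>0}\mathbb S_W$.

\bigskip
The bandwidth need not be known, and the displacement $\delta/2$ can be as small as one wishes. The signs are given weak correlations that depend on the elapsed time as well as on the difference of the indices. This makes each of a selected set of terms of $R$ respond to a prescribed lag. The prescribed lags are placed in clusters of increasing density, in the manner of the long intervals of Beurling and Malliavin \cite{BM}.

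\section{Stability and Estimation}\label{S4}

Since $R$ is never known exactly, we examine the effect of an error in it. For $s>1/2$ and $L>0$, let $\mathbb D$ be the Sobolev class of spectral densities supported on $[-W,W]$ that satisfy
\begin{equation}\label{sob}
\sum_{j=-\infty}^{\infty}(1+|j|)^{2s}\,C(j\pi/W)^2\le L^2 .
\end{equation}
Define
$$\omega(\epsilon)=\sup\Big\{\|\phi_1-\phi_2\|_2:\ \phi_1,\phi_2\in\mathbb D,\ \sup_n|r_1(n)-r_2(n)|\le\epsilon\Big\}.$$
If $W\le\pi/d$, uniform sampling with spacing $\pi/W$ gives $r(j)=C(j\pi/W)$, and Parseval's identity yields $\omega(\epsilon)=O(\epsilon^{2s/(2s+1)})$. The behaviour changes as soon as $W$ exceeds $\pi/d$.

\head{Theorem 6.} Let $W>\pi/d$. There is a $c>0$ such that, for every scheme satisfying {\bf A1}--{\bf A3} and all small $\epsilon$,
$$\omega(\epsilon)\ge c\,\{\log(1/\epsilon)\}^{-s}.$$

The proof is a dimension count in the spirit of Landau \cite{Landau}. This bound is attained throughout the range of Theorem~2(ii). Given $N$ consecutive sampled values, put
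$$\widehat r(k)=\frac1{N-k}\sum_{i=1}^{N-k}X(t_i)X(t_{i+k}),$$
and consider the estimator
\begin{equation}\label{est}
\widehat\phi_N(\lambda)=\frac1{2W}\sum_{|j|\le J}\ \sum_{k=0}^m c_{|j|k}\,\widehat r(k)\cos(j\pi\lambda/W),\qquad|\lambda|\le W.
\end{equation}
It is a plug-in estimator of the kind proposed by Beutler \cite{Beutler}, and does not involve the sampling times.

\head{Theorem 7.} Let $W<2\pi/d$, and let the scheme be that of Theorem~2(ii). Then
$$\omega(\epsilon)=O\big(\{\log(1/\epsilon)\}^{-s}\big).$$
If $X$ is Gaussian, there are $m$ and $J$ of order $\log N$, and real coefficients $c_{jk}$ not depending on $\phi$, such that
$$\sup_{\phi\in\mathbb D}E\|\widehat\phi_N-\phi\|_2^2=O\big((\log N)^{-2s}\big).$$

\section{Concluding remarks}\label{S5}

Under a minimum spacing $d$, the covariance sequence of the samples is subject to three different bandwidth limits. Recovery with a power-law error bound is possible up to $\pi/d$. Identification by renewal sampling is possible below $2\pi/d$. Identification by stationary and mixing sampling is possible for every finite band. In particular, the gap found in \cite{Source} between the two notions of alias-free sampling is real for renewal schemes, but it closes for bandlimited spectra when the spacings are allowed to be dependent.

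The negative results concern the sequence $R$. They do not exclude the use of higher order statistics under further assumptions on $X$, and Theorem~6 is not a minimax bound over all estimators. We do not know whether the moment condition of Theorem~3 can be removed, and we have no rate of recovery for the scheme of Theorem~5.

\appendix

We use the following classical results.
\begin{enumerate}
\item[(R1)] (Walsh--Lebesgue, see \cite{Gamelin}.) If a compact set in $\mathbb C$ has a connected complement, every real continuous function on its boundary is a uniform limit of real parts of polynomials.
\item[(R2)] (F. and M. Riesz, see \cite{GM}.) Harmonic measure for the inside of a rectifiable Jordan curve and arc length on the curve are mutually absolutely continuous.
\item[(R3)] (See \cite{Koosis}.) If $D\not\equiv0$ is an entire function of exponential type that is bounded on the real line, then $\int\log|D(u)|\,(1+u^2)^{-1}du>-\infty$.
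\item[(R4)] (Bernstein--Walsh, see \cite{Walsh}.) Let $\Gamma$ be a simple arc and $U\supset\Gamma$ an open set. There are constants $K$, $B$ and $q<1$ with the following properties. Every function holomorphic and bounded by $1$ on $U$ is within $Kq^m$, on $\Gamma$, of a polynomial of degree at most $m$. Every such polynomial that is bounded by $1$ on $\Gamma$ is bounded by $B^m$ on the unit circle.
\item[(R5)] (Plancherel--P\'olya, see \cite{Young}.) If $\phi\in L^2[-W,W]$ and the points $u_l$ are at least $d$ apart, then $\sum_lC(u_l)^2\le K\|\phi\|_2^2$, where $K$ depends only on $W$ and $d$.
\end{enumerate}

\head{Proof of Theorem 1.} Suppose that (a) and (b) hold, and let $\sigma$ satisfy (\ref{null}). By (a), an even real continuous function $g$ on $[-W,W]$ is constant on the fibres of $f$. By compactness, $g=\tilde g\circ f$ with $\tilde g$ continuous on $\Gamma$. The set $\mathbb C\setminus\Omega$ is compact, its complement is connected, and its boundary is $\Gamma$ by (b). By (R1), $g$ is a uniform limit of functions $\re p(f)$, with $p$ a polynomial. Since $\sigma$ is real, $\int g\,d\sigma=0$. Since $\sigma$ is even, $\sigma=0$.

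If (a) fails at $\lambda$ and $\mu$, then the spectra with unit masses at $\pm\lambda$ and at $\pm\mu$ give the same $R$ (a mass at $0$ is counted twice).

If (b) fails, let $f(\lambda_0)\in\Gamma\setminus\partial\Omega$, and put $A=\{\lambda\in[-W,W]:f(\lambda)\in\partial\Omega\}$. The set $A$ is compact and symmetric, it excludes $\pm\lambda_0$, and $f(A)=\partial\Omega$. By the maximum principle, $|p(f(\lambda_0))|\le\max_A|p(f)|$ for every polynomial $p$. The Hahn--Banach and Riesz theorems give a measure $\nu$ on $A$, of total variation at most $1$, such that $\int f^nd\nu=f(\lambda_0)^n$ for all $n\ge0$. Its total mass is $1$, so it is a probability measure. The symmetrizations of $\nu$ and of the unit mass at $\lambda_0$ are different spectra, and both give $r(n)=\re f(\lambda_0)^n$.\hfill$\Box$

\bigskip
The proofs of Theorems 2 and 3 depend on three lemmas, in which $F$ is supported on $[d,\infty)$. The function $f$ extends continuously to $\im z\ge0$, is holomorphic for $\im z>0$, and satisfies $f(-\bar z)=\overline{f(z)}$. For $V>0$ such that $f(V)\ne1$, put
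\begin{equation}\label{H}
H_V(z)=f(z)-f(z-V)=2i\int e^{i(z-V/2)t}\sin(Vt/2)\,dF(t).
\end{equation}
Let $G=H_V+i\epsilon$ with $\epsilon\ge0$. Then
\begin{equation}\label{sym}
G(V-\bar z)=-\overline{G(z)},\qquad \re G(iy)=\int e^{-yt}(1-\cos Vt)\,dF(t)>0\quad(y\ge0).
\end{equation}
Suppose that $G(x+iy)\ne0$ for $0\le x\le V/2$. Take the continuous argument of $G$ along this segment that starts in $(-\pi/2,\pi/2)$, and denote its final value by $\Theta_G(y)$. Since $G(V/2+iy)$ is purely imaginary, $\Theta_G(y)\in\pi/2+\pi\mathbb Z$.

\head{Lemma 1.} If $\Theta_G(0)$ and $\Theta_G(Y)$ are defined, then $G$ has exactly $\{\Theta_G(0)-\Theta_G(Y)\}/\pi$ zeros in the rectangle $0<\re z<V$, $0<\im z<Y$.

\medskip\noindent{\bf Proof.} By (\ref{sym}), there is no zero on the boundary. Let $a(y)\in(-\pi/2,\pi/2)$ be the argument of $G(iy)$. By the symmetry in (\ref{sym}), the changes of argument along the bottom, right, top and left sides, traversed anticlockwise, are
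$$2\Theta_G(0)-2a(0),\qquad a(0)-a(Y),\qquad 2a(Y)-2\Theta_G(Y),\qquad a(0)-a(Y).$$
Their sum is $2\{\Theta_G(0)-\Theta_G(Y)\}$, and the argument principle applies.\hfill$\Box$

\head{Lemma 2.} For all large $Y$, $\Theta_{H_V}(Y)$ is defined and is at least $\pi/2+\pi\lfloor Vd/2\pi\rfloor$.

\medskip\noindent{\bf Proof.} The measure $d\nu(t)=2|\sin(Vt/2)|\,dF(t)$ is not zero, because $f(V)\ne1$. Let $t_*\ge d$ be the smallest point of its support. By (\ref{H}),
$$H_V(x+iY)=\int e^{i\beta(x,t)}e^{-Yt}d\nu(t),\qquad \beta(x,t)=\Big(x-\frac V2\Big)t+\frac\pi2+\pi\Big\lfloor\frac{Vt}{2\pi}\Big\rfloor .$$
As $Y\to\infty$, the probability measure proportional to $e^{-Yt}d\nu(t)$ concentrates on $[t_*,t_*+\eta]$ for every $\eta>0$. The function $\beta$ is right continuous in $t$, uniformly for $0\le x\le V/2$. Hence $H_V(x+iY)/\int e^{-Yt}d\nu$ converges to $e^{i\beta(x,t_*)}$ uniformly in $x$. Since $\beta(0,t_*)\in(-\pi/2,\pi/2]$, it follows that $\Theta_{H_V}(Y)=\beta(V/2,t_*)$ for all large $Y$.\hfill$\Box$

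\bigskip
The third lemma uses the following condition on $\Gamma$.
\begin{enumerate}
\item[(N)] Every closed path in $\Gamma$ has winding number zero about every point of $\Gamma$ that is not on the path.
\end{enumerate}
Condition (b) implies (N), because such a point then has a neighbourhood that misses the path and meets $\Omega$. For $V=2m\le W$, put
$$\Delta=\{(u,v):0\le u\le m\le v,\ u+v\le2m\},\qquad Q(u,v)=f(u)-f(-v).$$
The triangle $\Delta$ has vertices $(0,m)$, $(0,2m)$ and $(m,m)$, and $H_V(x)=Q(x,V-x)$ for $0\le x\le m$.

\head{Lemma 3.} Suppose that (N) holds and that $Q\ne0$ on $\Delta\setminus\{(m,m)\}$.
\begin{enumerate}
\item[(i)] If $\im f(m)\ne0$, then $\Theta_{H_V}(0)=\pm\pi/2$, the sign being that of $\im f(m)$.
\item[(ii)] If $f$ is real in a neighbourhood of $m$, then $\Theta_G(0)=\pi/2$ for $G=H_V+i\epsilon$ and all small $\epsilon>0$.
\end{enumerate}

\medskip\noindent{\bf Proof.} The set $\Delta\setminus\{(m,m)\}$ is convex, so $Q$ has a continuous argument $\alpha$ on it. On the side $u=0$ we have $Q=1-f(-v)\ne0$ and $|f|\le1$, so that $\re Q>0$. We choose $\alpha$ to lie in $(-\pi/2,\pi/2)$ on this side. Then $\alpha(x,V-x)$ is the argument of $H_V(x)$ used in the definition of $\Theta$. It can also be computed by following the argument of $f(u)-f(-v)$ as $u$ runs from $0$ to $x$, with $v=V-x$ held fixed. The folded paths
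$$\gamma_\pm(u)=\re f(u)\pm i\,|\im f(u)|$$
lie in $\Gamma$, since $\Gamma$ is symmetric about the real axis.

In case (i), $Q(m,m)\ne0$, so $\alpha$ extends to all of $\Delta$. Put $b=f(-m)$, and let $\gamma$ be the folded path with $\gamma(m)=f(m)$. On $[0,m]$, the paths $f$ and $\gamma$ have the same end points, and both avoid $b$. By (N), the arguments of $f-b$ and $\gamma-b$ change by the same amount. But $\im(\gamma-b)$ has the sign of $\im f(m)$ throughout, and $\gamma(m)-b=2i\im f(m)$. Hence $\alpha(m,m)=\pm\pi/2$, as claimed.

In case (ii), take $x<m$ close to $m$, and put $b=f(x-V)$. Both $b$ and $f(x)$ are real, and $b<1$. On $[0,x]$, the paths $f$, $\gamma_+$ and $\gamma_-$ have the same end points and avoid $b$. Starting from $0$, the argument of $\gamma_+-b$ stays in $[0,\pi]$, and that of $\gamma_--b$ stays in $[-\pi,0]$. By (N), both end at $\alpha(x,V-x)$, which is therefore $0$. Thus $H_V$ is positive, with continuous argument $0$, on some interval $[x_0,m)$. It has no zero on $[0,x_0]$, and $H_V(m)=0$. For small $\epsilon>0$, the argument of $H_V+i\epsilon$ is therefore close to $0$ at $x_0$, and then stays in $(0,\pi/2]$ until it reaches $\pi/2$ at $m$.\hfill$\Box$

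\head{Proof of Theorem 2.} (i) Suppose that the scheme is alias-free for $\mathbb S_W$, with $W\ge2\pi/d$. By Theorem~1, conditions (a) and (N) hold. In particular, $f(V)\ne1$ for $0<V\le W$. By Lemma~2, we can fix $Y$ such that $\Theta_{H_W}(Y)\ge3\pi/2$. By continuity,
\begin{equation}\label{top}
\Theta_G(Y)\ge3\pi/2\quad\mbox{for }G=H_V+i\epsilon,
\end{equation}
whenever $V$ is close to $W$ and $\epsilon\ge0$ is small.

The points $m$ such that either $\im f(m)\ne0$, or $f$ is real in a neighbourhood of $m$, are dense. Choose $V=2m<W$ with such an $m$, so close to $W$ that (\ref{top}) applies. By (a), $Q(u,v)=0$ forces $u=v$, so Lemma~3 is applicable. It gives $\Theta_G(0)\le\pi/2$, with $\epsilon=0$ in the first case and with small $\epsilon>0$ in the second. By Lemma~1, $G$ has a negative number of zeros, which is impossible.

(ii) The function (\ref{nb}) has no real zero. Let $A(\lambda)$ be its continuous argument, with $A(0)=0$. Differentiation gives
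$$A'(\lambda)=d+2d\,\re\frac{\rho e^{ih\lambda}}{1-\rho e^{ih\lambda}}=d\,\frac{1-\rho^2}{|1-\rho e^{ih\lambda}|^2}>0 .$$
The last fraction is the Poisson kernel at the angle $h\lambda$. Since $0<hW<2\pi$, its integral over the angles $[0,hW]$ tends to $\pi$ as $\rho\to1$. Thus $A(W)\to\pi d/h<\pi$. For $\rho$ close to $1$, the odd function $A$ is strictly increasing on $[-W,W]$ and takes values in $(-\pi,\pi)$. Consequently $f$ is one-to-one there, its derivative does not vanish, and $\Gamma$ is a simple arc that meets each ray from the origin at most once. Conditions (a) and (b) follow.\hfill$\Box$

\head{Proof of Theorem 3.} Here $f$ is analytic in a neighbourhood of the real line, and $\im f$ has a positive derivative at $0$. Consider the bounded semianalytic set
$$\mathcal Z=\{(\lambda,\mu)\in[-W,W]^2:\ \lambda\ne\mu,\ f(\lambda)=f(\mu)\}.$$
Such a set is either finite or contains an analytic arc \cite{BiM}.

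{\it Step 1: $\mathcal Z$ contains an arc.} Neither coordinate is constant along the arc, since $f$ is not constant. Nor is $\lambda+\mu$ identically zero, since $\im f\not\equiv0$. On a short subarc, both coordinates have nonzero derivatives, and $|\lambda|$ and $|\mu|$ have disjoint ranges. Project a probability density on this subarc to the two coordinates, and symmetrize. The result is a pair of different spectral densities with the same $R$.

From now on $\mathcal Z$ is finite. Then $\Gamma$ is a finite plane graph, and $f$ traverses each of its edges once. Also $f(V)\ne1$ for $0<V\le W$, since otherwise $f$ would have period $V$ and $\mathcal Z$ would be infinite.

{\it Step 2: some Jordan curve $\Lambda\subset\Gamma$ has a point of $\Gamma$ inside it.} Choose an interval $I\subset[-W,W]$ with $f(I)$ inside $\Lambda$, so short that $f(I\cup-I)$ has smaller length than $\Lambda$. Let $\nu$ be the average, over $\lambda\in I$, of the harmonic measure on $\Lambda$ at the point $f(\lambda)$. Then
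$$\int z^nd\nu(z)=\frac1{|I|}\int_If(\lambda)^nd\lambda,\qquad n\ge0 .$$
By (R2), $\nu$ is equivalent to arc length on $\Lambda$. Since $f$ is Lipschitz, and is one-to-one outside a finite subset of $[-W,W]$, the measure $\nu$ is the image under $f$ of a probability density. This density puts positive mass outside $I\cup-I$. Its symmetrization and that of the uniform density on $I$ are therefore different, and give the same $R$.

{\it Step 3: the remaining case is impossible.} Suppose that there is no curve as in Step~2. A closed path in a finite graph is homologous to an integer combination of simple cycles contained in it, so (N) holds. Moreover, $\Gamma$ cannot contain three arcs that have common end points and are otherwise disjoint, since one of them would lie inside the curve formed by the other two. Hence every block of the graph is an edge or a cycle. It follows that two distinct vertices cannot be joined by three edge-disjoint paths.

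Let $\lambda_1\le\infty$ be the first positive zero of $\im f$. We claim that
\begin{equation}\label{claim}
Q(u,v)\ne0\quad\mbox{for }0\le u<\lambda_1,\ u<v\le W .
\end{equation}
This is known for $u=0$. If $u>0$ and $f(u)=f(-v)$, then $\im f(v)<0$, so $v>\lambda_1$. The parameter intervals $[-v,-\lambda_1]$, $[-\lambda_1,u]$ and $[u,\lambda_1]$ then give three edge-disjoint paths between the non-real point $f(u)$ and the real point $f(\lambda_1)=f(-\lambda_1)$. This proves (\ref{claim}).

If $\lambda_1\ge W/2$, take $V=2m$ slightly smaller than $W$. By (\ref{claim}) and Lemma~3(i), $\Theta_{H_V}(0)=\pi/2$. This contradicts (\ref{top}) and Lemma~1, as before.

Suppose that $\lambda_1<W/2$. Let either $0<m<\lambda_1$, or $m>\lambda_1$ be so close to $\lambda_1$ that $2m\le W$ and $\im f$ has no zero in $(\lambda_1,2m-\lambda_1]$. In both cases $Q\ne0$ on $\Delta\setminus\{(m,m)\}$. Indeed, (\ref{claim}) covers $u<\lambda_1$, while for $u\ge\lambda_1$ we have $\im Q=\im f(u)+\im f(v)\ne0$. Put $V=2m$. Lemma~3(i) gives $\Theta_{H_V}(0)=\pm\pi/2$, and Lemma~2 gives $\Theta_{H_V}(Y)\ge\pi/2$ for all large $Y$. By Lemma~1, both values are $\pi/2$, and $H_V$ has no zero in the half-strip. Since $H_V(m+iy)=2i\im f(m+iy)$, we obtain $\im f(m+iy)>0$ for all $y\ge0$.

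Thus $\im f\ge0$ on an upper half-disc centred at $\lambda_1$. Put $x_1=f(\lambda_1)$, which is real and smaller than $1$. The leading term $c\zeta^k$ of the Taylor series of $f(\lambda_1+\zeta)-x_1$ must map the upper half-plane into its closure. This forces $k=1$ and $c>0$.

Now consider the closed path $f([-\lambda_1,\lambda_1])$. It meets the real axis only at $x_1$ and $1$, and winds once about each point between them. Since $c>0$, it lies in $\re z\le x_1$ near $x_1$. For small $\eta>0$, the point $f(\lambda_1+\eta)$ is close to $x_1$ and has a larger real part. It is therefore joined to the interval $(x_1,1)$ by a vertical segment that misses the path. The path winds once about this point of $\Gamma$, contrary to (N).\hfill$\Box$

\head{Proof of Theorem 4.} Put $q=1-p$ and $W=2\pi/h$. We have $f(\lambda)=e^{i\lambda d}(q+pe^{ih\lambda})$. Its continuous argument $A$, with $A(0)=0$, satisfies
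$$A'(\lambda)\ge d-\frac{ph}{q-p}>0,\qquad A(W-u)=\frac{2\pi d}h-A(u).$$
In particular $A(W)<2\pi$. If $A(W)\le\pi$, then $\Gamma$ is a simple arc or a Jordan curve, and (a) and (b) are immediate.

Otherwise, let $A(\lambda_1)=\pi$. Then $f([-\lambda_1,\lambda_1])$ is a Jordan curve that meets each ray from the origin once. For $\lambda_1<v\le W$, the point $f(-v)$ lies in the upper half-plane, on the same ray as $f(u)$, where $u\in(0,\lambda_1)$ is given by $A(u)=2\pi-A(v)$. Since $A(v)=2\pi-A(u)>A(W-u)$, we have $W<u+v<2W$. Also $0<v-u<W$. Therefore
$$|f(v)|^2-|f(u)|^2=-4pq\sin\frac{h(u+v)}2\,\sin\frac{h(v-u)}2>0 .$$
Thus the two remaining arcs of $\Gamma$ lie radially outside the Jordan curve, one in each open half-plane. This gives (a). The region between each arc and the Jordan curve opens into the sector $|\arg z|<2\pi-A(W)$, which neither arc enters. This gives (b).\hfill$\Box$

\head{Proof of Theorem 5.} {\it Step 1: the scheme.} Put $a=d+\delta$ and $\mu=a+\theta$. The spacings of $\{b_i\}$ have mean $\mu$ and characteristic function $g(\lambda)=e^{i\lambda a}/(1-i\lambda\theta)$. For $j\ge1$, let
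$$h_j=j^{-1/4},\qquad m_j=\lfloor4^jh_j\rfloor .$$
Let $\mathcal N$ be the set of the integers $n=4^j+2l$, with $j\ge1$ and $0\le l<m_j$. These are distinct and even. To each of them we attach the interval and the indicators
$$J_n=[4^j\mu+2lh_j,\ 4^j\mu+(2l+1)h_j],\qquad I_{i,n}=1\{b_{i+n}-b_i\in J_n\}.$$
Let $\xi_i$ and $\xi_{i,n}$ be independent standard normal variables, independent of $\{b_i\}$. All of these are taken to be independent of $X$. Define
$$Z_i=v_i\xi_i+\sum_{n\in\mathcal N}\frac{I_{i,n}\xi_{i,n}+I_{i-n,n}\xi_{i-n,n}}{n},\qquad w_i=\operatorname{sign}Z_i ,$$
where $v_i>0$ is chosen to make the conditional variance of $Z_i$, given $\{b_i\}$, equal to $1$. This is possible because $2\sum_{n\in\mathcal N}n^{-2}\le\pi^2/12<1$. The spacings of $t_i=b_i+\delta w_i/2$ are at least $d$. They form a shift-equivariant function of an independent and identically distributed sequence, and hence are strictly stationary and mixing.

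Given $\{b_i\}$, the variables $Z_0$ and $Z_n$ are jointly normal. Their correlation is $I_{0,n}/n^2$ for $n\in\mathcal N$, and zero for all other $n\ge1$. The signs therefore have conditional mean zero and conditional correlation $\kappa_nI_{0,n}$, where $\kappa_n=(2/\pi)\arcsin(n^{-2})$ for $n\in\mathcal N$, and the product is read as zero otherwise. With $B_n=b_n-b_0$, it follows that
\begin{equation}\label{cf}
E[e^{i\lambda S_n}]=g(\lambda)^n\cos^2(\lambda\delta/2)+\kappa_nE[I_{0,n}e^{i\lambda B_n}]\sin^2(\lambda\delta/2),\qquad n\ge1 .
\end{equation}

{\it Step 2: separation of the two terms.} Let $\sigma$ be a real even measure on some $[-W,W]$ that satisfies (\ref{null}), with total variation at most $1$. Put
$$x_n=\int g(\lambda)^n\cos^2(\lambda\delta/2)\,d\sigma(\lambda),\qquad D(u)=\int e^{i\lambda u}\sin^2(\lambda\delta/2)\,d\sigma(\lambda).$$
By (\ref{cf}), $x_n=0$ for odd $n$, and $x_n=-\kappa_nE[I_{0,n}D(B_n)]$ for $n\in\mathcal N$. Since $|g(\lambda)|<1$ for $\lambda\ne0$, the function
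$$\sum_{n\ge0}x_nz^n=\int\frac{\cos^2(\lambda\delta/2)}{1-zg(\lambda)}\,d\sigma(\lambda)$$
is holomorphic at every point of the closed unit disc other than $z=1$. It is even, so it extends holomorphically to $z=1$ as well. Its radius of convergence therefore exceeds $1$, and $|x_n|\le e^{-2cn}$ for some $c>0$ and all large $n$.

{\it Step 3: $D$ is small on long intervals.} By Stirling's formula, the density of $B_n$ at $na+n\theta v$ is $\exp\{n(1+\log v-v)+O(\log n)\}$ for $v$ near $1$. Since $m_j=o(4^j)$, the value of $v$ tends to $1$ uniformly on $J_n$ as $n\to\infty$ in $\mathcal N$. Hence $\kappa_nP(B_n\in J_n)=e^{-o(n)}$. The function $D$ is real and continuous on the real line. By the mean value theorem for integrals, there are points $u_n\in J_n$ such that
$$|D(u_n)|=\frac{|x_n|}{\kappa_nP(B_n\in J_n)}\le e^{-cn}$$
for all large $n\in\mathcal N$.

Fix a large $j$, and write $m=m_j$ and $h=h_j$. The $m$ points $u_n$ belonging to this $j$ are at least $h$ apart, and lie in the interval $T_j=[4^j\mu,\,4^j\mu+2mh]$. On $T_j$, the absolute values of the Lagrange basis polynomials for these nodes have sum at most
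$$\sum_{l=0}^{m-1}\frac{(2mh)^{m-1}}{h^{m-1}\,l!\,(m-1-l)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .$$
Since $|D^{(m)}|\le W^m$, the interpolation error on $T_j$ is at most $(2mhW)^m/m!\le(2eWh)^m$. As $m_j=o(4^j)$ and $h_j\to0$, we obtain, for all large $j$,
$$\max_{T_j}|D|\le(4e)^{m_j}e^{-c4^j}+(2eWh_j)^{m_j}\le e^{-m_j}.$$

{\it Step 4: conclusion.} The intervals $T_j$ are disjoint for large $j$, and $|D|\le1$ on the real line. The contribution of $T_j$ to $\int\log|D(u)|(1+u^2)^{-1}du$ is at most a negative constant times $m_j^2h_j16^{-j}$, which is asymptotic to $j^{-3/4}$. These terms have a divergent sum, so $D\equiv0$ by (R3).

Hence $\sigma$ is carried by the finite set $[-W,W]\cap(2\pi/\delta)\mathbb Z$. Now (\ref{null}) and (\ref{cf}) give $\int g^nd\sigma=0$ for all $n\ge0$. By the nonsingularity of Vandermonde matrices, $\sigma$ gives zero total mass to each fibre of $g$. Since $|g|$ is strictly decreasing in $|\lambda|$, each fibre is contained in a set $\{\lambda,-\lambda\}$. As $\sigma$ is even, $\sigma=0$.\hfill$\Box$

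\bigskip
In the last two proofs, $K$ and $c$ denote positive constants that may change from line to line, and $\sinc x=(\sin x)/x$. For a square integrable density supported on $[-W,W]$, we have on that interval
\begin{equation}\label{pars}
\phi(\lambda)=\frac1{2W}\sum_jC(j\pi/W)\cos(j\pi\lambda/W),\qquad\|\phi\|_2^2=\frac1{2W}\sum_jC(j\pi/W)^2 .
\end{equation}

\head{Proof of Theorem 6.} Fix $\pi/d<W_1<W_2<W$, and put $\eta=W_2-W_1$. For a large integer $M$, let
$$\chi(u)=\sinc(W_1u)\,\sinc^M(\eta u/M),\qquad D(u)=\sum_{|j|\le M}a_j\,\chi(u-j\pi/W_1),$$
with real coefficients $a_j=a_{-j}$. There are $M+1$ free coefficients, so we can arrange that $\sum a_j^2=1$ and
$$E[D(S_n)]=0,\qquad 0\le n<M .$$

The function $\chi$ is the Fourier transform of a density that is supported on $[-W_2,W_2]$ and bounded by $1/(2W_1)$. Therefore $D(u)=\int e^{i\lambda u}\psi(\lambda)d\lambda$, where $\psi$ is real, even and supported on $[-W_2,W_2]$, with $|\psi|\le K\sqrt M$ and $\|\psi\|_2\le K$. Since $D(j\pi/W_1)=a_j$ for $|j|\le M$, (R5) also gives $\|\psi\|_2\ge c$.

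If $|u|\ge Md$ and $|j|\le M$, then $|u-j\pi/W_1|\ge\zeta|u|$, where $\zeta=1-\pi/(W_1d)>0$. Put $q=\sup_{x\ge\eta\zeta d}|\sinc x|<1$. Then
\begin{equation}\label{tail}
|D(u)|\le\sqrt{2M+1}\,\Big[\min\Big\{q,\ \frac M{\eta\zeta|u|}\Big\}\Big]^M,\qquad|u|\ge Md .
\end{equation}
Use (\ref{pars}) for indices up to a large multiple of $M$, and (\ref{tail}) for the others. This gives
$$\sum_j(1+|j|)^{2s}D(j\pi/W)^2\le KM^{2s}.$$

Fix a smooth even density $\phi_1$, compactly supported in $(-W,W)$ and positive on $[-W_2,W_2]$, that satisfies (\ref{sob}) with $L/2$ in place of $L$. Since $s>1/2$, the function $\phi_2=\phi_1+c_0M^{-s}\psi$ is nonnegative and belongs to $\mathbb D$ for a small fixed $c_0>0$. We have $\|\phi_1-\phi_2\|_2\ge cM^{-s}$. The two covariance sequences agree for $0\le n<M$. For $n\ge M$ we have $S_n\ge Md$, so they differ by at most $K\sqrt M\,q^M$, by (\ref{tail}). It remains to take $M$ to be the integer part of a sufficiently large multiple of $\log(1/\epsilon)$.\hfill$\Box$

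\head{Proof of Theorem 7.} The function (\ref{nb}) is analytic near $[-W,W]$, and is one-to-one with nonzero derivative on this interval. It therefore has a bounded holomorphic inverse on a neighbourhood $U$ of the arc $\Gamma$. The function $\cos(j\pi f^{-1}(z)/W)$ is bounded by $e^{Kj}$ on $U$. Put $J=\lfloor c_1m\rfloor$ with a small $c_1>0$. By (R4), there are polynomials $p_0,\ldots,p_J$ of degree at most $m$ such that
$$\max_{|\lambda|\le W}\big|p_j(f(\lambda))-\cos(j\pi\lambda/W)\big|\le Ke^{-c_2m},$$
and the absolute values of the coefficients of each $p_j$ have sum at most $Ke^{c_3m}$. Here $c_2,c_3>0$ do not depend on $m$ or $j$. Let $c_{jk}$ be the real part of the coefficient of $z^k$ in $p_j$. Integrating against $\phi\in\mathbb D$, and recalling that $r(k)$ is real and $C(0)\le L$, we get
$$\Big|C(j\pi/W)-\sum_{k=0}^mc_{jk}r(k)\Big|\le Ke^{-c_2m},\qquad0\le j\le J .$$
Let $\tilde\phi$ be the expression (\ref{est}) with arbitrary numbers $\tilde r(k)$ in place of $\widehat r(k)$. By (\ref{sob}) and (\ref{pars}),
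\begin{equation}\label{err}
\|\tilde\phi-\phi\|_2^2\le K\Big\{m^{-2s}+me^{-2c_2m}+me^{2c_3m}\max_{0\le k\le m}|\tilde r(k)-r(k)|^2\Big\}.
\end{equation}
Apply this to $\phi_1$ and $\phi_2$, with $\tilde r=r_1$ in both cases and $m=\lfloor\log(1/\epsilon)/(2c_3)\rfloor$. The bound on $\omega(\epsilon)$ follows.

Now let $X$ be Gaussian, and let $k\le N/2$. The formula for Gaussian fourth moments, the Cauchy--Schwarz inequality and (R5) give
$$\operatorname{Var}\{\widehat r(k)\mid\tau\}\le\frac2{N-k}\,\sup_u\sum_lC(u-t_l)^2\le\frac KN .$$
The conditional mean of $\widehat r(k)$ is the average of the bounded variables $C(t_{i+k}-t_i)$. They have mean $r(k)$, and two of them are independent if their indices differ by $k$ or more. Hence $E\{\widehat r(k)-r(k)\}^2\le K(k+1)/N$, uniformly over $\mathbb D$. Take expectations in (\ref{err}), bound the maximum by the sum, and choose $m=\lfloor(\log N)/(4c_3)\rfloor$. This gives the stated rate.\hfill$\Box$

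\end{document}
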